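# Minimax-Optimal Fine-Tuning for Reinforcement Learning with Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) finds near-optimal policies by trial and error, but it needs many trials. A common remedy is to pretrain on demonstrations by behavioral cloning (BC) and then fine-tune online. How many episodes this can save has remained open, even in tabular problems. With $S$ states, $A$ actions, horizon $H$ and $N$ near-optimal demonstrations, the existing guarantee for accuracy $\varepsilon$ is $\widetilde O(H^6S^3A^2/(N\varepsilon^2))$ episodes. This paper determines the answer up to logarithmic factors. We first show that the error BC adds to that of its demonstrator can be repaired by intervening rarely. We then give a polynomial-time algorithm, Toll-VI, which follows the cloned policy and charges itself a fixed toll for leaving it. Together with a lower bound, this shows that the minimax number of episodes is
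$$\widetilde\Theta\Big(\frac{H^3SA}{\varepsilon^2}\,\min\Big\{1,\frac{SH}{N}\Big\}\Big)$$
until $N$ reaches $\widetilde\Theta(SH^2/\varepsilon)$, after which no episodes are needed. The upper bound holds with high probability, has no burn-in cost, and allows stochastic, history-dependent demonstrators.

## 1 Introduction

Reinforcement learning (RL) is a general approach to sequential decision making, and many of its applications start from demonstrations. Examples include game playing (Hester et al., 2018), dexterous manipulation (Rajeswaran et al., 2018) and language model training (Ouyang et al., 2022).

Each source of data is well understood when used alone. Online RL needs $\widetilde\Theta(H^3SA/\varepsilon^2)$ episodes to find an $\varepsilon$-optimal policy (Domingues et al., 2021; Zhang et al., 2024). Behavioral cloning (BC) needs no interaction, but it requires $\widetilde\Theta(SH^2/\varepsilon)$ demonstrations (Rajaraman et al., 2020).

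Less is known when the demonstrations are too few for BC and must be combined with interaction. Tiapkin et al. (2024) formalized this problem as *best policy identification with demonstrations*. They showed that KL regularization towards the BC policy needs $\widetilde O(H^6S^3A^2/(N\varepsilon^2))$ episodes. This improves on ignoring the demonstrations only when $N\gtrsim H^3S^2A$. For $\varepsilon\ge 1/(HSA)$, that is already enough data for BC alone, up to logarithms. To our knowledge, no matching upper and lower bounds are known between the two extremes.

This paper closes the gap in three steps.

- We analyze BC through the *repair cost* of a policy, which is the smallest loss achievable by a controller that may take over from the policy for a toll $\beta$. The repair cost of BC is at most $3/2$ times the demonstrator's suboptimality, plus $\widetilde O(\beta SH/N)$ (Proposition 1). The bound does not involve $A$.

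- We give an optimistic algorithm, Toll-VI, whose suboptimality after $M$ episodes is at most the repair cost of its initial policy at toll $2\beta$, plus $\widetilde O(H^3SA/(\beta M))$ (Proposition 2).

- We combine the two results (Theorem 1) and prove a matching lower bound (Theorem 2). This determines the minimax suboptimality, up to logarithms, for every number of demonstrations, number of episodes and demonstrator quality. It also gives the optimal rate for fine-tuning any policy that is close to an optimal one in total variation.

## 2 Preliminaries

**Markov Decision Process.** An episodic MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H$ and an initial distribution $\rho$. Playing $a$ in state $s$ at step $h$ yields a random reward in $[0,1]$ with mean $r_h(s,a)$ and a next state with law $P_h(\cdot|s,a)$. The learner does not know $\rho$, $r$ or $P$. We write $P_hv(s,a)$ for the mean of $v$ at the next state.

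A policy may randomize and may depend on all earlier states and actions of the episode. Its expected return is $V^\pi$, and the law of its trajectory is $\mathbb P^\pi$. The optimal value functions are $V^\star_h$ and $Q^\star_h$, and $V^\star=\mathbb E_\rho V_1^\star$. All value functions vanish at step $H+1$.

**Shaped Rewards.** Define the gap $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)\ge0$. Shaping $r$ with the potential $V^\star_h$ gives the reward $-\Delta$. Shaping preserves differences between policy values (Ng et al., 1999; see Xu et al., 2026, Proposition 2, for the episodic statement). Indeed, by telescoping, every policy satisfies
$$V^\star-V^\pi=\mathbb E_\pi\sum_{h=1}^H\Delta_h(s_h,a_h).\tag{1}$$

**Reinforcement Learning with Demonstrations.** The learner receives $N$ independent trajectories $(s^i_h,a^i_h)_{h\le H}$, without rewards, from an unknown policy $\pi^{\mathrm E}$. The demonstrator's suboptimality is $\varepsilon_{\mathrm E}=V^\star-V^{\pi^{\mathrm E}}$. The learner then plays $M$ episodes and outputs a policy. Tiapkin et al. (2024) consider a Markov demonstrator with $\varepsilon_{\mathrm E}\le\varepsilon/2$, where $\varepsilon$ is the target accuracy.

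**Behavioral Cloning.** Let $N_h(s)$ and $N_h(s,a)$ count visits in the demonstrations. We use the maximum likelihood policy $\pi^{\mathrm{BC}}_h(a|s)=N_h(s,a)/N_h(s)$, taken to be uniform when $N_h(s)=0$.

**Notation.** The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\lesssim$ hides such a constant. With the convention $1/0=\infty$, put
$$p=\min\Big\{1,\frac{SH}{N}\Big\},\qquad \psi_\kappa(M)=\min\Big\{\kappa H,\sqrt{\frac{\kappa H^3SA}{M}}\Big\}\quad\text{for }\kappa\in(0,1].$$

## 3 The Role of Rare Interventions in Fine-Tuning

There are two natural ways to fine-tune a BC policy, and each meets an obstacle.

The first is to regularize towards it in KL divergence. The divergence from the demonstrator to any estimate of it is $\widetilde\Omega(SAH/N)$ in the worst case (Tiapkin et al., 2024). An analysis through this quantity pays a factor $A$ for pretraining and another for exploration.

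The second is to freeze the BC policy on the demonstrated states and learn only elsewhere. This fails for imperfect demonstrators. Take one state, $H=1$, $\varepsilon\le1/4$, and two actions with rewards $1$ and $0$. Let the demonstrator choose the bad action with probability $\varepsilon/2$, and let $N=\lfloor 1/(2\varepsilon)\rfloor$. With probability above $0.1$ the bad action is demonstrated, and the frozen policy then loses at least $2\varepsilon$.

We therefore allow the learner to overrule the pretrained policy anywhere, at a price.

**Definition 1 (Repair Cost).** Let $\mu$ be a Markov policy. A *controller* starts each episode in mode $0$. In this mode it sees a proposal $\tilde a_h\sim\mu_h(\cdot|s_h)$ and either plays it or *takes over*. On taking over it enters mode $1$, where it freely chooses the current action and all later ones. For a controller $\nu$, let $V^\nu$ be its expected return and $t(\nu)$ its probability of taking over. The repair cost at toll $\beta>0$ is
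$$G_\beta(\mu)=\min_\nu\,\{V^\star-V^\nu+\beta\,t(\nu)\}.$$

Maximizing $V^\nu-\beta t(\nu)$ is a finite MDP, so a deterministic Markov rule attains this minimum. The optimal value in mode $1$ is $V_h^\star$. In mode $0$ it satisfies
$$Q^0_h=r_h+P_hV^0_{h+1},\qquad V_h^0(s)=\sum_a\mu_h(a|s)\max\{Q_h^0(s,a),\,V_h^\star(s)-\beta\}.\tag{2}$$
The shaped cost-to-go $W_h=V_h^\star-V_h^0$ therefore obeys
$$W_h(s)=\sum_a\mu_h(a|s)\min\{\Delta_h(s,a)+P_hW_{h+1}(s,a),\ \beta\},\qquad G_\beta(\mu)=\mathbb E_\rho W_1.\tag{3}$$
In particular, $0\le W_h\le\beta$ and $G_\beta(\mu)\le\beta$. A toll of $H$ is never worth paying, so $G_H(\mu)=V^\star-V^\mu$.

**Proposition 1.** *Fix $N\ge1$, $\beta>0$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. For every demonstrator, with probability at least $1-\delta$,*
$$G_\beta(\pi^{\mathrm{BC}})\le\underbrace{(1+\alpha)\,\varepsilon_{\mathrm E}}_{\text{demonstrator error}}+\underbrace{\frac{C\beta SH\log(2NH/\delta)}{\alpha N}}_{\text{cloning error}}.$$

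The proof is in Appendix A.1. Taking $\beta=H$ gives the familiar BC rate $SH^2/N$. Smaller tolls say more. If the demonstrator is optimal, some controller takes over in only an $\widetilde O(SH/N)$ fraction of episodes and loses only $\widetilde O(\beta SH/N)$.

The learner does not know where these takeovers should happen. It must find out while paying for estimation error on only a similarly small fraction of episodes.

## 4 Optimistic Fine-Tuning with a Takeover Toll

### 4.1 Method

Toll-VI runs optimistic value iteration on (2). The toll is internal to the algorithm, and performance is always measured in the original reward. Given $\beta\in(0,H]$, set
$$\theta=\frac{\beta}{16H^2},\qquad L=\log\frac{27SAHM}{\delta}.$$

For each triple $x=(h,s,a)$, group its online observations, from both modes, into consecutive batches of sizes $1,2,4,\dots$. Let $n^k(x)$ be the size of the last batch completed before episode $k$, or $0$ if there is none. Let $\hat r$ and $\hat P$ be the empirical mean reward and next-state distribution of that batch. For $v:\mathcal S\to[0,H]$, define $\mathcal T^kv(x)=H$ if $n^k(x)=0$, and otherwise
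$$\mathcal T^kv(x)=\min\Big\{H,\ \hat r+\hat Pv+\theta\operatorname{Var}_{\hat P}(v)+\theta+\frac{7L}{\theta\,n^k(x)}\Big\}.\tag{4}$$

**Algorithm 1 (Toll-VI).** *Input:* a Markov policy $\mu$, a toll $\beta$, a budget $M\ge1$ and a failure probability $\delta$.

For $k=1,\dots,M$:

1. For $h=H,\dots,1$, compute $Q^{k,z}_h=\mathcal T^kV^{k,z}_{h+1}$ for both modes $z\in\{0,1\}$, and then
$$\begin{aligned}V_h^{k,1}(s)&=\max_aQ_h^{k,1}(s,a),\\ U_h^k(s,a)&=\max\{Q_h^{k,0}(s,a),\,V_h^{k,1}(s)-\beta\},\\ V_h^{k,0}(s)&=\sum_a\mu_h(a|s)\,U_h^k(s,a).\end{aligned}$$
2. Play one episode with the following controller $\nu^k$. In mode $0$, take over exactly when $V_h^{k,1}(s_h)-\beta>Q_h^{k,0}(s_h,\tilde a_h)$. In mode $1$, act greedily with respect to $Q^{k,1}_h$.

*Output:* the uniform mixture $\bar\pi$ of $\nu^1,\dots,\nu^M$.

Step 1 takes $O(HS^2A)$ operations.

**Proposition 2.** *For every Markov policy $\mu$ and $\beta\in(0,H]$, with probability at least $1-\delta$,*
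$$V^\star-V^{\bar\pi}\le G_{2\beta}(\mu)+\frac{CH^3SAL^2}{\beta M}.$$

The proof is in Appendix A.2. Two controllers act identically until one of them takes over, so estimation error matters only from then on. Each takeover contributes an error of order $\theta H^2$. Our choice of $\theta$ makes the toll cover this error, so the learner's own takeovers cancel from the bound.

**Choice of the Toll.** We define *Toll-VI at level $\kappa$* as follows. If $M\ge HSA/\kappa$, run Algorithm 1 with $\beta=\sqrt{H^3SA/(\kappa M)}$, which is at most $H$. Otherwise, play $\mu$ throughout and output $\bar\pi=\mu$.

### 4.2 Theoretical Analysis

Let $\ell=\log(2SAH(N+1)(M+1)/\delta)$.

**Theorem 1 (Upper Bound).** *Fix $\alpha\in(0,1]$, $\delta\in(0,1)$ and $N,M\ge0$. For every MDP and every demonstrator, each of the following holds with probability at least $1-\delta$.*

*(i) Toll-VI at level $p$, started from $\pi^{\mathrm{BC}}$ with failure probability $\delta/2$, satisfies*
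$$V^\star-V^{\bar\pi}\le(1+\alpha)\varepsilon_{\mathrm E}+\frac{C\ell^2}{\alpha}\psi_p(M).$$

*(ii) Adding the validation step of Appendix A.3, within the same budget, gives a policy $\hat\pi$ with*
$$V^\star-V^{\hat\pi}\le\min\Big\{(1+\alpha)\varepsilon_{\mathrm E}+\frac{C\ell^2}{\alpha}\psi_p(M),\ \ C\ell^2\psi_1(M)\Big\}.$$

*Neither procedure needs to know $\varepsilon_{\mathrm E}$ or $\alpha$.*

Written out, the rate is
$$\psi_p(M)=\min\Big\{H,\ \frac{SH^2}{N},\ \sqrt{\frac{H^3SA}{M}},\ SH^2\sqrt{\frac{A}{NM}}\Big\}.$$
The second and third terms are the rates of BC alone and RL alone. The fourth is the benefit of combining them.

The algorithm also applies to policies pretrained in any other way.

**Corollary 1.** *Let $\mu$ be a Markov policy, and take $N=0$ in $\ell$. With probability at least $1-\delta$, Toll-VI at level $\kappa$ satisfies*
$$V^\pi-V^{\bar\pi}\lesssim\big(\ell^2+\log(e/\kappa)\big)\,\psi_\kappa(M)$$
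*for all policies $\pi$ with $\mathrm{TV}(\mathbb P^\pi,\mathbb P^\mu)\le\kappa$.*

These rates cannot be improved beyond logarithmic factors.

**Theorem 2 (Lower Bound).** *Let $S\ge4$, $A\ge2$, $H\ge2$ and $N,M\ge0$. In each case below, every learner has an instance with known deterministic rewards on which its suboptimality is at least the stated amount with probability at least $1/15$.*

*(a) With $N$ trajectories of a deterministic optimal demonstrator: $c\,\psi_p(M)$.*

*(b) With $N$ trajectories of a demonstrator satisfying $\varepsilon_{\mathrm E}\le\eta$, where $\eta>0$ and $A\ge3$: $c\min\{\eta,\psi_1(M)\}$.*

*(c) With no demonstrations and a known Markov policy within total variation $\kappa\in(0,1]$ of an optimal policy: $c\,\psi_\kappa(M)$.*

The proofs are in Appendices A.3 and A.4. For $A\ge3$ and $\delta<1/15$, the minimax suboptimality over demonstrators with $\varepsilon_{\mathrm E}\le\eta$ is thus
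$$\widetilde\Theta\big(\min\{\eta+\psi_p(M),\ \psi_1(M)\}\big),$$
and one procedure attains it for every $\eta$.

For the problem of Tiapkin et al. (2024), let $\varepsilon_{\mathrm E}\le\varepsilon/2$, $\varepsilon\le cH$ and $\delta<1/15$. Taking $\alpha=1/2$ and solving for $M$ gives the following table. Its last row is Proposition 1 with $\beta=H$.

| Demonstrations | Minimax number of episodes |
|---|---|
| $N\le SH$ | $\widetilde\Theta(H^3SA/\varepsilon^2)$ |
| $SH\le N\le cSH^2/\varepsilon$ | $\widetilde\Theta(H^4S^2A/(N\varepsilon^2))$ |
| $N\ge CSH^2\log(2NH/\delta)/\varepsilon$ | $0$ |

The first $SH$ demonstrations do not change the worst-case rate. After that, the required number of episodes is inversely proportional to $N$. It reaches about $H^2SA/\varepsilon$ and then falls to zero within a logarithmic window of $N$.

Since $\bar\pi$ mixes the policies actually played, Theorem 1(i) also bounds cumulative regret. With an optimal demonstrator, the minimax regret is $\widetilde\Theta(M\psi_p(M))$.

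## 5 Related Work

**Reinforcement Learning with Demonstrations.** The closest work is Tiapkin et al. (2024), and Appendix A.5 compares the bounds. Hao et al. (2023) study Bayesian regret under a softmax model of the demonstrator. For BC alone, Rajaraman et al. (2020) prove the $SH^2/N$ rate, up to logarithms, with high probability for deterministic demonstrators and in expectation for stochastic Markov ones. Foster et al. (2024) treat general policy classes. Joshi et al. (2026) obtain fast rates from arbitrary near-optimal demonstrators in contextual bandits.

**Policy Fine-Tuning and Hybrid RL.** Xie et al. (2021) measure a reference policy by its concentrability coefficient. Corollary 1 allows that coefficient to be infinite. Li et al. (2023) allow the offline data to miss a fraction $\sigma$ of the optimal occupancy. They obtain a term $H^3SA\min\{H\sigma,1\}/\varepsilon^2$, which has the form of our rate at $\sigma=S/N$. However, their guarantee also requires an offline dataset whose size is at least of order $H^3S/\varepsilon^2$, more than BC alone needs here.

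**Optimistic Exploration.** Subtracting a fixed handicap from the indices of non-favored arms appears in the bandit algorithms of Lattimore (2015). Following a guide policy and then switching to a learned one appears in Uchendu et al. (2023). Our proof of Proposition 2 uses the total variance argument of Azar et al. (2017), monotone backups as in Zhang et al. (2021), and the union bound over count profiles of Zhang et al. (2024). The new steps are to start the variance argument at the first takeover and to cancel its cost against the toll.

## 6 Conclusion

We have determined, up to logarithmic factors, how demonstrations and online episodes trade off in tabular RL. Pretraining yields a policy that needs to be overruled only rarely, and optimistic planning with a toll learns where to overrule it at the optimal rate.

Two questions remain. One is to remove the logarithmic factors, which would locate more precisely the point where interaction becomes unnecessary. The other is to find the optimal trade-off in linear MDPs and under preference feedback, which our results do not cover.

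## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 1

Let $\zeta=\alpha/3$ and $\varphi(y)=y+\zeta y^2/(2\beta)$. On $[0,\beta]$, the function $\varphi$ is convex and satisfies $1\le\varphi'\le1+\zeta\le2$. Write $x_h^i=(s_h^i,a_h^i)$, and interpret $P_0w(x^i_0)$ as $\mathbb E_\rho w$.

**Step 1: a uniform inequality.** For a tuple $w=(w_1,\dots,w_H)$ of functions $\mathcal S\to[0,\beta]$, define
$$Y_{i,h}(w)=\varphi\big(P_{h-1}w_h(x^i_{h-1})\big)-\varphi\big(w_h(s^i_h)\big).$$
Fix $w$, and reveal the demonstrations one trajectory at a time and one step at a time. Condition on everything preceding $s_h^i$, and let $v$ be the conditional variance of $w_h(s_h^i)$. Whatever the demonstrator does, the conditional mean of $w_h(s^i_h)$ is $P_{h-1}w_h(x^i_{h-1})$. Hence, conditionally,
$$\mathbb EY_{i,h}=-\frac{\zeta v}{2\beta},\qquad\mathbb EY_{i,h}^2\le4v,\qquad|Y_{i,h}|\le2\beta.$$
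Take $\lambda=\zeta/(8\beta)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\lambda Y_{i,h}}\le1-\frac{\lambda\zeta v}{2\beta}+4\lambda^2v=1.$$

Apply Lemma 1 to each of the $(NH+1)^{SH}$ tuples whose values are multiples of $\beta/(NH)$. Rounding an arbitrary tuple to this grid changes each $Y_{i,h}$ by at most $4\beta/(NH)$. Thus, with probability at least $1-\delta/2$, all tuples $w$ satisfy
$$\sum_{i,h}Y_{i,h}(w)\le\frac{8\beta}{\zeta}\Big(SH\log(NH+1)+\log\frac2\delta\Big)+4\beta.\tag{5}$$
In particular, (5) holds for the data-dependent tuple $W$ defined by (3) with $\mu=\pi^{\mathrm{BC}}$.

**Step 2: telescoping.** Let $B_h=\min\{\Delta_h+P_hW_{h+1},\beta\}$ and $\bar\Delta_h=\min\{\Delta_h,\beta\}$. Then $P_hW_{h+1}\le B_h\le P_hW_{h+1}+\bar\Delta_h$. Since $\pi^{\mathrm{BC}}$ is the empirical action distribution at each demonstrated state, Jensen's inequality gives
$$\begin{aligned}\sum_i\varphi(W_h(s_h^i))&=\sum_sN_h(s)\,\varphi\Big(\sum_a\pi_h^{\mathrm{BC}}(a|s)B_h(s,a)\Big)\le\sum_i\varphi(B_h(x_h^i))\\&\le\sum_i\varphi\big(P_hW_{h+1}(x_h^i)\big)+(1+\zeta)\sum_i\bar\Delta_h(x_h^i).\end{aligned}$$
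With $F_h=\sum_i\varphi(P_{h-1}W_h(x^i_{h-1}))$, this reads
$$F_h\le F_{h+1}+\sum_iY_{i,h}(W)+(1+\zeta)\sum_i\bar\Delta_h(x^i_h).$$
We have $F_{H+1}=0$ and $F_1=N\varphi(G_\beta(\pi^{\mathrm{BC}}))\ge NG_\beta(\pi^{\mathrm{BC}})$. Summing over $h$ yields
$$NG_\beta(\pi^{\mathrm{BC}})\le\sum_{i,h}Y_{i,h}(W)+(1+\zeta)\sum_{i,h}\bar\Delta_h(x_h^i).\tag{6}$$

**Step 3: the demonstrator's gaps.** The variables $\sum_h\bar\Delta_h(x_h^i)$ are independent across $i$ and lie in $[0,\beta H]$. By (1), their means are at most $\varepsilon_{\mathrm E}$. Lemma 2 gives, with probability at least $1-\delta/2$,
$$\sum_{i,h}\bar\Delta_h(x_h^i)\le(1+\zeta)N\varepsilon_{\mathrm E}+\frac{\beta H\log(2/\delta)}{\zeta}.$$
Substituting this bound and (5) into (6), and using $(1+\zeta)^2\le1+\alpha$, proves the proposition. ∎

### A.2 Proof of Proposition 2

Let $J=\lfloor\log_2M\rfloor$. For each triple $x$ and each $0\le j\le J$, draw in advance a batch of $2^j$ independent observations, independently across $(x,j)$. Hand these out in order at successive visits to $x$. This does not change the law of the run.

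Write $\hat r_{x,j}$ and $\hat P_{x,j}$ for the estimates from batch $(x,j)$, and $r_x$ and $P_x$ for the true quantities. Let $\mathbb E_k$ and $\mathbb P_k$ condition on the first $k-1$ episodes. Note that $\theta H\le1/16$.

**Step 1: optimism.** Let $V^0$ and $Q^0$ solve (2) with toll $\beta$. By Lemma 3 and a union bound, the following holds with probability at least $1-9SAH(J+1)e^{-L}\ge1-\delta/3$. For every $x=(h,s,a)$, every $j$, and both $v\in\{V^\star_{h+1},V^0_{h+1}\}$,
$$|\hat r_{x,j}-r_x|\le\theta+\frac{3.5L}{\theta2^j},\qquad P_xv\le\hat P_{x,j}v+\theta\operatorname{Var}_{\hat P_{x,j}}(v)+\frac{3.5L}{\theta2^j}.\tag{7}$$
The map $v\mapsto\hat Pv+\theta\operatorname{Var}_{\hat P}(v)$ has partial derivatives $\hat P(s')\big(1+2\theta(v(s')-\hat Pv)\big)\ge0$ on $[0,H]^{\mathcal S}$. So $\mathcal T^k$ is monotone. Backward induction using (7) gives, for all $k$ and $h$,
$$Q_h^{k,1}\ge Q_h^\star,\qquad Q_h^{k,0}\ge Q_h^0.\tag{8}$$

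**Step 2: error after the first takeover.** Fix an episode $k$. Let $x_h=(h,s_h,a_h)$, and let $z_h$ be the mode in which $a_h$ is chosen, with $z_0=0$. Define
$$q_h=Q_h^{k,z_h}(s_h,a_h),\qquad m_h=P_{x_h}V_{h+1}^{k,z_h},\qquad v_h=\operatorname{Var}_{P_{x_h}}\big(V_{h+1}^{k,z_h}\big),$$
$$e_h=(q_h-r_{x_h}-m_h)_+,\qquad\xi_h=(e_h-3\theta v_h-2\theta)_+,\qquad\Xi_k=\sum_{h=1}^H\xi_h.$$
Then $0\le\xi_h\le H$.

Let $u_h=U_h^k(s_h,\tilde a_h)$ if $z_{h-1}=0$, let $u_h=V_h^{k,1}(s_h)$ otherwise, and let $u_{H+1}=0$. By construction,
$$0\le u_h\le H,\qquad u_h=q_h-\beta\,\mathbf 1\{\nu^k\text{ takes over at step }h\}.\tag{9}$$
Given the history through $s_{h+1}$, the mean of $u_{h+1}$ is $V_{h+1}^{k,z_h}(s_{h+1})$. Hence, given the history through the choice of $z_h$ and $a_h$, the variable $u_{h+1}$ has mean $m_h$ and variance at least $v_h$.

Suppose that (8) holds for this $k$, which is determined before the episode starts. Let $\nu$ be a deterministic Markov controller attaining $G_{2\beta}(\mu)$. Run $\nu$ and $\nu^k$ on the same states and proposals until the first step $\sigma$ at which either takes over. Put $\sigma=H+1$ if neither does. Then
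$$\mathbb P_k(\sigma\le H)\le t(\nu)+t(\nu^k).$$

The two controllers collect the same rewards before $\sigma$. From step $\sigma\le H$ on, the expected return of $\nu$, net of a toll $\beta$, is at most $\max\{Q^0_\sigma(s_\sigma,\tilde a_\sigma),V_\sigma^\star(s_\sigma)-\beta\}$. By (8), this is at most $u_\sigma$. Write $u_\sigma=\sum_{h=\sigma}^H(u_h-u_{h+1})$ and use (9) to obtain
$$\big(V^\nu-\beta t(\nu)\big)-\big(V^{\nu^k}-\beta t(\nu^k)\big)\le\mathbb E_k\sum_{h=\sigma}^H(q_h-r_{x_h}-u_{h+1})\le\mathbb E_k\sum_{h=\sigma}^He_h=:E.\tag{10}$$
The second inequality uses that $\{\sigma\le h\}$ is determined when $a_h$ is chosen.

For the same reason,
$$\mathbb E_k\sum_{h=\sigma}^Hv_h\le\mathbb E_k\sum_{h=\sigma}^H(u_{h+1}^2-m_h^2)\le\mathbb E_k\sum_{h=\sigma}^H(u_h^2-m_h^2)\le2H^2\,\mathbb P_k(\sigma\le H)+2HE.$$
The middle inequality telescopes. The last uses $u_h^2-m_h^2\le2H(u_h-m_h)_+\le2H(1+e_h)$.

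Since $e_h\le3\theta v_h+2\theta+\xi_h$, it follows that
$$E\le8\theta H^2\,\mathbb P_k(\sigma\le H)+6\theta HE+\mathbb E_k\Xi_k.$$
We have $6\theta H\le1/2$ and $16\theta H^2=\beta$, so
$$E\le\beta\big(t(\nu)+t(\nu^k)\big)+2\,\mathbb E_k\Xi_k.$$
When this is substituted into (10), the terms in $t(\nu^k)$ cancel. Therefore
$$V^\star-V^{\nu^k}\le V^\star-V^\nu+2\beta t(\nu)+2\,\mathbb E_k\Xi_k=G_{2\beta}(\mu)+2\,\mathbb E_k\Xi_k.\tag{11}$$

**Step 3: the remainders.** For $v:\mathcal S\to[0,H]$, let $y=v-P_xv$ and define
$$g_{x,v}=y+\theta y^2-3\theta\operatorname{Var}_{P_x}(v).$$
Since $|\theta y|\le1/16$,
$$P_xe^{\theta y+\theta^2y^2}\le1+\big(1+(17/16)^2\big)\theta^2\operatorname{Var}_{P_x}(v)\le e^{3\theta^2\operatorname{Var}_{P_x}(v)}.$$
Equivalently,
$$P_xe^{\theta g_{x,v}}\le1.\tag{12}$$

The value functions used by the algorithm depend on the batches, so (12) cannot be applied to them directly. We use the profile argument of Zhang et al. (2024).

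A *profile* is a possible value of the array $(n^k(x))_{k,x}$. It is determined by specifying, for each $(x,j)$, the first $k$ with $n^k(x)\ge2^j$, if there is one. A *selection* assigns to each $(x,j)$ either nothing or a pair $(k,z)\in[M]\times\{0,1\}$. There are at most $(2M+1)^{2SAH(J+1)}$ choices of a profile and a selection.

Fix one such choice, and compute all value functions from the batches that the profile prescribes. Then $V_{h+1}^{k,z}$ depends only on batches at steps after $h$. Consider
$$\Sigma=\sum_{(x,j)\text{ selected}}2^j\,\hat P_{x,j}\,g_{x,V_{h+1}^{k,z}},$$
where $h$ is the step of $x$ and $(k,z)$ is the pair assigned to $(x,j)$. Integrate out the batches in the order $h=1,\dots,H$, each time conditioning on those at later steps. By (12), $\mathbb Ee^{\theta\Sigma}\le1$.

Now apply Markov's inequality and a union bound over all choices. The bound then holds for the realized profile and its maximizing selection. Thus, with probability at least $1-\delta/3$,
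$$\sum_{x,j}2^jZ_{x,j}\le\frac{2SAH(J+1)\log(2M+1)+\log(3/\delta)}{\theta},\tag{13}$$
where $Z_{x,j}=\max_{k,z}\big(\hat P_{x,j}\,g_{x,V_{h+1}^{k,z}}\big)_+$.

Consider a visit to $x$ while batch $j$ is in use. By (4), (7) and the inequality $\operatorname{Var}_{\hat P}(v)\le\hat P(v-P_xv)^2$,
$$\xi_h\le Z_{x,j}+\frac{11L}{\theta2^j}.$$
Batch $j$ is in use for at most $2^{j+1}$ visits, and the first visit to $x$ contributes at most $H$. Using (13), $J+1\lesssim L$ and $H\le1/\theta$, we get
$$\sum_{k=1}^M\Xi_k\le SAH^2+\sum_{x,j}\Big(2^{j+1}Z_{x,j}+\frac{22L}{\theta}\Big)\lesssim\frac{SAHL^2}{\theta}.$$

**Step 4: conclusion.** Since $\Xi_k\in[0,H^2]$, Lemma 2 gives, with probability at least $1-\delta/3$,
$$\sum_k\mathbb E_k\Xi_k\le2\sum_k\Xi_k+2H^2\log(3/\delta).$$
On the intersection of the three events, the right side is at most $CH^3SAL^2/\beta$. Averaging (11) over $k$ proves the proposition. ∎

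### A.3 Proofs of Theorem 1 and Corollary 1

If $M<HSA/\kappa$, then $\psi_\kappa(M)=\kappa H$. Otherwise, the toll at level $\kappa$ satisfies
$$\beta\kappa=\frac{H^3SA}{\beta M}=\psi_\kappa(M).\tag{14}$$

**Proof of Theorem 1(i).** For any fixed $b>0$, with probability at least $1-\delta/2$,
$$G_b(\pi^{\mathrm{BC}})\le(1+\alpha)\varepsilon_{\mathrm E}+C\ell\,bp/\alpha.$$
This is Proposition 1 if $p<1$, and it follows from $G_b\le b$ if $p=1$.

If $M<HSA/p$, take $b=H$ and recall that $G_H(\mu)=V^\star-V^\mu$. Otherwise take $b=2\beta$, apply Proposition 2 conditionally on the demonstrations, and use (14). ∎

**Proof of Theorem 1(ii).** If $M<4$, output $\pi^{\mathrm{BC}}$. Its suboptimality is at most $H$ and obeys the preceding display with $b=H$. This suffices because $\psi_\kappa(M)\ge\kappa H/2$ for such $M$.

Otherwise let $M'=\lfloor M/4\rfloor$, so that $\psi_\kappa(M')\le3\psi_\kappa(M)$. Run Toll-VI for $M'$ episodes at level $p$ to obtain $\pi'$, and for $M'$ episodes at level $1$ to obtain $\pi''$. Allot failure probability $\delta/4$ to each guarantee. Part (i) applies to $\pi'$. Proposition 2, the bound $G_b\le b$ and (14) give $V^\star-V^{\pi''}\lesssim\ell^2\psi_1(M)$.

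Next, estimate the value of each policy from $M'$ fresh episodes. By Hoeffding's inequality, both estimates are accurate to within
$$\tau=H\sqrt{\log(8/\delta)/(2M')}$$
with probability at least $1-\delta/2$. Output $\pi''$ if its estimate exceeds that of $\pi'$ by more than $2\tau$, and output $\pi'$ otherwise. The output has value at least $\max\{V^{\pi'},V^{\pi''}-4\tau\}$. Since $H/\sqrt M\le\psi_1(M)$, both bounds follow. ∎

**Proof of Corollary 1.** If $M<HSA/\kappa$, then $V^\pi-V^\mu\le\kappa H=\psi_\kappa(M)$. Otherwise, Lemma 4 gives
$$G_{2\beta}(\mu)\le V^\star-V^\pi+2\beta\kappa\log(e/\kappa).$$
Now apply Proposition 2 and (14). ∎

### A.4 Proof of Theorem 2

The construction combines the waiting state of Domingues et al. (2021) with rarely visited states as in Rajaraman et al. (2020). The change of measure follows Auer et al. (2002). Set $\kappa=p$ in case (a) and $\kappa=1$ in case (b).

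**The MDPs.** There is a waiting state, an absorbing good state, an absorbing bad state, and $S'=S-3$ context states. The reward is $1$ in the good state and $0$ elsewhere. Let $H'=\lfloor H/2\rfloor$. A *site* is a context state at a step $h\le H'$. The number of sites is $D=S'H'\in[SH/12,SH/2]$. Put $u=\kappa/(2SH)$, so that $\kappa/24\le Du\le\kappa/4$.

The initial distribution gives mass $u$ to each context state, mass $(H'-1)S'u$ to the waiting state, and the rest to the bad state. At step $h<H'$, the waiting state moves to each context state with probability $1/((H'-h)S')$ and otherwise stays, whatever the action. Each site is therefore reached with probability exactly $u$ under every policy.

Let $\mathcal A'=\mathcal A$ in cases (a) and (c), and let $\mathcal A'=\mathcal A\setminus\{1\}$ in case (b). Its size satisfies $A'\ge\max\{2,A/2\}$. Each site $i$ has a best action $\omega_i$, drawn independently and uniformly from $\mathcal A'$. Playing $a$ at site $i$ leads to the good state with probability $\frac12+\gamma\mathbf 1\{a=\omega_i\}$, and otherwise to the bad state. All unspecified transitions lead to the bad state. We take
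$$\gamma=\frac14\min\Big\{1,\sqrt{\frac{A'}{2Mu}}\Big\},$$
so that $\kappa H\gamma\ge\psi_\kappa(M)/6$. In case (b), we replace $\gamma$ by $\min\{\gamma,\eta/H\}$.

**The side information.**

- In case (a), the demonstrator plays $\omega_i$ at site $i$ and action $1$ elsewhere. This policy is optimal.
- In case (b), the demonstrator always plays action $1$. Its suboptimality is at most $DuH\gamma\le\eta$.
- In case (c), the reference policy always plays action $1$. Its total variation distance from the optimal policy of case (a) is at most $Du\le\kappa$.

Call a site *hidden* if no demonstration plays an action of $\mathcal A'$ there. In cases (b) and (c), all sites are hidden. In case (a), each site is hidden with probability at least $1-Nu\ge1/2$.

**A hidden site.** Fix $i$. Condition on $(\omega_j)_{j\ne i}$ and on demonstrations for which $i$ is hidden. Their likelihood does not involve $\omega_i$, so $\omega_i$ remains uniform on $\mathcal A'$.

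Let $\mathbb P_a$ be the law of the learner's run when $\omega_i=a$. Let $\mathbb P_0$ be its law, given the same side information, when every action at site $i$ succeeds with probability $1/2$. If $T_a$ counts the online plays of $a$ at site $i$, then $\sum_a\mathbb E_0T_a\le Mu$. The chain rule for KL divergence gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_0T_a\le4\gamma^2\,\mathbb E_0T_a.$$

Let $y_i(a)$ be the probability that the output policy plays $a$, given that it reaches site $i$. The path to a site involves no unknown transition, so $y_i$ is a function of the output alone. Pinsker's and Jensen's inequalities yield
$$\frac1{A'}\sum_{a\in\mathcal A'}\mathbb E_a\,y_i(a)\le\frac1{A'}+\frac1{A'}\sum_{a\in\mathcal A'}\sqrt{2\gamma^2\,\mathbb E_0T_a}\le\frac12+\gamma\sqrt{\frac{2Mu}{A'}}\le\frac34.$$

**Conclusion.** Let $Z=D^{-1}\sum_i(1-y_i(\omega_i))\in[0,1]$. The preceding bounds give $\mathbb EZ\ge1/8$, and hence $\mathbb P(Z\ge1/16)\ge1/15$. This probability bound also holds for some fixed $\omega$.

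A wrong action at a site at step $h$ costs $(H-h)\gamma\ge H\gamma/2$. On the event $Z\ge1/16$, the suboptimality is therefore at least
$$\frac{DuH\gamma Z}{2}\ge\frac{\kappa H\gamma}{768}.$$
This proves all three claims. ∎

The same argument covers learners that stop adaptively, by truncating them after $M$ episodes.

### A.5 Bound Comparison

Tiapkin et al. (2024) bound the KL divergence of BC by $\widetilde O(SAH/N)$. They choose a regularization strength $\lambda$ of order $\varepsilon N/(SAH)$, up to logarithms, and solve the regularized problem in $\widetilde O(H^5S^2A/(\lambda\varepsilon))$ episodes. This gives $\widetilde O(H^6S^3A^2/(N\varepsilon^2))$. Our bound $\widetilde O(H^4S^2A/(N\varepsilon^2))$ is smaller by a factor $H^2SA$.

KL-regularized RL has since received sharper analyses (Zhao et al., 2025; Liu, 2026). However, even a solver needing only $H^3SA/(\lambda\varepsilon)$ episodes would give $H^4S^2A^2/(N\varepsilon^2)$ in this reduction. That is still a factor $A$ above the minimax rate.

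## Appendix B. Useful Lemmas

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be adapted to a filtration, with $\mathbb E[e^{Z_i}\mid\mathcal F_{i-1}]\le1$. Then $\sum_iZ_i\le\log(1/\delta)$ with probability at least $1-\delta$.*

*Proof.* Iterated conditioning gives $\mathbb Ee^{\sum_iZ_i}\le1$. Apply Markov's inequality. ∎

**Lemma 2.** *Let $X_1,\dots,X_n\in[0,b]$ be adapted, with conditional means $m_i$, and let $\zeta\in(0,1]$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_iX_i\le(1+\zeta)\sum_im_i+\frac{b\log(1/\delta)}{\zeta},\qquad\sum_im_i\le2\sum_iX_i+2b\log(1/\delta).$$

*Proof.* For $y\in[0,1]$, we have $e^{\zeta y}\le1+\zeta(1+\zeta)y$ and $e^{-y}\le1-y/2$. So Lemma 1 applies to $\zeta(X_i-(1+\zeta)m_i)/b$ and to $(m_i/2-X_i)/b$. ∎

**Lemma 3 (Audibert et al., 2009, Theorem 1).** *Let $X_1,\dots,X_n\in[0,b]$ be i.i.d., with sample mean $\bar X$ and $\hat V=n^{-1}\sum_i(X_i-\bar X)^2$. For any $L>0$, with probability at least $1-3e^{-L}$,*
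$$|\bar X-\mathbb EX_1|\le\sqrt{\frac{2\hat VL}{n}}+\frac{3bL}{n}.$$

For $0<\theta\le1/b$, the right side is at most $\theta\hat V+3.5L/(\theta n)$. This is the form used in (7).

**Lemma 4.** *Let $\mu$ be a Markov policy, and let $\pi$ satisfy $\mathrm{TV}(\mathbb P^\pi,\mathbb P^\mu)\le\kappa\le1$. Then some controller $\nu$ for $\mu$ has $V^\nu\ge V^\pi$ and $t(\nu)\le\kappa\log(e/\kappa)$.*

*Proof.* For a prefix $\tau_h=(s_1,a_1,\dots,s_h,a_h)$ with $\mathbb P^\mu(\tau_h)>0$, let
$$\Lambda_h=\frac{\mathbb P^\pi(\tau_h)}{\mathbb P^\mu(\tau_h)},\qquad w_h=\min\{1,\Lambda_1,\dots,\Lambda_h\},\qquad w_0=1.$$
Let $\nu$ accept the proposal at step $h$ with probability $w_h/w_{h-1}$, computed with the proposal in place of $a_h$. After taking over, it acts optimally.

The probability of producing $\tau_h$ without a takeover is $\mathbb P^\mu(\tau_h)w_h\le\mathbb P^\pi(\tau_h)$. Gaps are nonnegative and vanish from the takeover onwards, so (1) gives $V^\nu\ge V^\pi$.

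For $y\in(0,1)$, let $E_y$ be the set of trajectories that have a prefix of positive $\mu$-probability with $\Lambda_h<1-y$. Splitting $E_y$ by the first such prefix gives $\mathbb P^\pi(E_y)\le(1-y)\mathbb P^\mu(E_y)$. Hence $\mathbb P^\mu(E_y)\le\kappa/y$, and
$$t(\nu)=\mathbb E_\mu[1-w_H]=\int_0^1\mathbb P^\mu(E_y)\,dy\le\int_0^1\min\{1,\kappa/y\}\,dy=\kappa\log(e/\kappa).$$
∎
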